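# Label Differential Privacy via Unweighted Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the simplest form of aggregation protects training labels. The mechanism draws secret random bags of $k$ records and publishes the exact sum of the features and labels in each bag, with no weights and no noise. For integer data in dimension $d$, its privacy is governed by the loss $\gamma$ of the best linear regression *modulo one*. With no further assumption on the features, disjoint bags are $(\varepsilon,\delta)$-label differentially private once
$$k\gtrsim \gamma^{-1}\big(\tilde O(d)+\varepsilon^{-2}\big)\log(1/\delta).$$
The second term is optimal up to a constant and the first up to logarithms. For noisy binary labels, $\gamma$ is at least a constant times the Bayes risk.

With overlapping bags and uniformly random Boolean data, the same sums attain the best privacy–accuracy trade-off for linear regression among all label-private mechanisms, up to logarithms.

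These results rest on a dimension-free bound on the distance between a random subset sum of arbitrary lattice vectors and its translate.

## 1 Introduction

Label differential privacy (label-DP) [8] asks that a mechanism's output be almost unaffected by any one training label. In practice, labels are often protected by grouping records into *bags* and reporting only totals. Brahmbhatt, Saket, Havaldar, Nasery, Makhija and Raghuveer [6] asked how much privacy this gives by itself, and hence whether further mechanisms are needed.

They studied *feature and label aggregation* (FLAg), which reports a linear combination of the records in each bag. They showed that unweighted sums are not label-DP when the bags' index sets are published. They then obtained label-DP by multiplying the records by secret Gaussian weights, provided that the labels are far from linear in the features. Gaussian weights, however, are themselves an added mechanism.

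This leaves the natural case open: ordinary sums, with the bag memberships kept secret. The only randomness is then the choice of records. An adversary who knows every other record can use the $d$ exact feature sums to try to undo that choice.

**Informal description of our results.** There are two attacks.

- If the label is the parity of two features, reducing the sums modulo 2 exposes a changed label. This works even though the least-squares loss is large.
- If a bag contains far fewer than $d$ informative records, its feature sums can identify them.

We prove that privacy holds once both attacks are excluded. The first is excluded by measuring regression loss on the circle $\mathbb R/\mathbb Z$, and the second by using bags of size $\tilde O(d/\gamma)$. Beyond that size the privacy loss is $O(\sqrt{\log(1/\delta)/(\gamma k)})$, independently of the dimension.

**Contributions of this paper:**

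- We prove label-DP for unweighted, noiseless aggregation under a deterministic condition on the dataset (Theorems 1 and 2).
- We show that the required bag size is tight up to logarithms (Theorem 3).
- We show that unweighted aggregation can be nearly optimal among all label-DP mechanisms (Theorem 4).
- We prove a general shift theorem for random subset sums (Theorem 5).

**Organization of the paper.** Section 2 reviews earlier work, Section 3 states the results, and Section 4 outlines the proofs. After the preliminaries in Section 5, Section 6 proves the shift theorem. Sections 7 and 8 analyze privacy. The appendices treat utility, random datasets and lower bounds.

## 2 Related Work

**Privacy of aggregation.** Later work on aggregated labels obtains label-DP by adding noise [1, 16], or measures privacy through inference attacks [7]. Noiseless database privacy [4] relies on the adversary's uncertainty about the data. Sampling alone is private when record values are not rare [9]. Here the adversary knows all other records, and all feature vectors may be distinct.

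**Private linear sketches.** Gaussian sketches were shown to be private in [5] and were analyzed further in [23, 18]. The fast variant [19] retains a Gaussian stage. These analyses, like that of [6], use continuous Gaussian randomness.

**Sums of lattice vectors.** Sums of squared distances to the integers are central to Halász's method [13], which bounds point probabilities. We need to compare neighbouring point probabilities. Local limit theorems do this, but require polynomially many summands in the dimension [3, 17]. Leftover hash lemmas over the integers [2] use wide discrete Gaussian coefficients. Theorem 5 uses $0/1$ coefficients and applies with nearly linearly many summands.

Two of our tools are known. One is Ginibre's inequality [12]. The other is an inequality of Regev and Stephens-Davidowitz [22], transferred to abelian random walks by Price [21]. We reprove the forms that we need.

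## 3 Problem Definition, Our Aggregation Mechanisms and Results

A dataset $\mathcal D$ consists of records $a_i=(x_i,y_i)\in\{0,\dots,M\}^d\times\{0,\dots,B\}$ for $i\in[n]$, where $d,M,B\ge1$. This covers categorical and fixed-point data. The letters $C,c$ denote positive absolute constants, which may change from line to line. Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and
$$L=d\log(nMB)\log n .$$

Write $X\approx_{\varepsilon,\delta}Y$ if $\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$ for all $E$, and likewise with $X$ and $Y$ exchanged.

**Definition 1 (Label-DP).** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-label-DP at $\mathcal D$ if $\mathcal A(\mathcal D)\approx_{\varepsilon,\delta}\mathcal A(\mathcal D')$ for every $\mathcal D'$ that differs from $\mathcal D$ in one label.

As in [6], the guarantees hold at every dataset satisfying a non-degeneracy condition. Let $\|z\|$ be the distance from $z\in\mathbb R$ to $\mathbb Z$, let $|\cdot|$ be the Euclidean norm, and let $\mathbb T=\mathbb R/\mathbb Z$.

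**Definition 2 (Circular loss).** Represent $\theta=(r,t)\in\mathbb T^d\times\mathbb T$ in $[-\frac12,\frac12]^{d+1}$. Put $|\theta|_*^2=M^2|r|^2+B^2t^2$ and
$$\ell(\theta)=\min_{\alpha\in\mathbb R}\frac1n\sum_{i=1}^n\|\langle\theta,a_i\rangle-\alpha\|^2,\qquad \gamma=\min_{|t|\ge 1/(4B)}\ell(\theta),\qquad \lambda=\min_{|\theta|_*\ge1/4}\ell(\theta).$$

Thus $\lambda\le\gamma$. These are the circular analogues of the two parameters in [6]: the regression loss and the squared minimum singular value.

For utility, let $\mathsf{val}(f)=\sum_i(y_i-f(x_i))^2$, and let $\mathsf{opt}$ be its minimum over affine $f$. Let $\hat f$ be an affine least-squares fit to the bag means, scaled down if necessary so that $\sum_i\hat f(x_i)^2\le nB^2$. Let $\bar x$ and $\Sigma$ be the mean and covariance of the features, and put $u_i=\Sigma^{-1/2}(x_i-\bar x)$, working in the range of $\Sigma$. The utility bounds assume
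$$2k\ge\max_i|u_i|^2. \tag{U}$$

> **Algorithm 1: disjoint-FLAg**
> **Input:** $\mathcal D$ and $k,m\ge1$ with $(m+1)k\le n$.
> Sample uniformly random disjoint $k$-subsets $S_1,\dots,S_m$ of $[n]$.
> **Output:** $\sum_{i\in S_j}a_i$ for each $j\in[m]$.

Some records must be left out, since otherwise the output reveals the total of all labels.

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-label-DP at $\mathcal D$ if*
$$k\ge\frac C\gamma\Big(L+\frac1{\varepsilon^2}\Big)\log\frac1\delta .$$
*If $k\ge \frac C\lambda(L+d/\varepsilon^2)\log\frac1\delta$, the guarantee extends to replacing an entire record. Furthermore, if (U) holds and $m\ge Cd^2$, then $\mathsf{val}(\hat f)\le(1+Cd/m)\,\mathsf{opt}$ with probability at least $0.9$.*

The second mechanism lets bags overlap, so that many more can be released.

> **Algorithm 2: independent-FLAg**
> **Input:** $\mathcal D$ and $k,m\ge1$ with $2k\le n$.
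> Sample independent uniformly random $k$-subsets $S_1,\dots,S_m$ of $[n]$.
> **Output:** $\sum_{i\in S_j}a_i$ for each $j\in[m]$.

**Theorem 2.** *Let $\Lambda=\log(m/\delta)$. Algorithm 2 is $(\varepsilon,\delta)$-label-DP at $\mathcal D$ under either of the following conditions:*

*(a) $k\ge \frac C\gamma(L+\Lambda/\varepsilon^2)\Lambda$ and $m\le c\,\varepsilon^2\gamma n/\Lambda^2$;*

*(b) $k\ge CL\Lambda/\lambda$ and $m\le c\,\varepsilon^2\gamma n^2/(k\Lambda^2)$.*

*Furthermore, if (U) holds and $m\ge Cd$, then*
$$\mathbb E\,\mathsf{val}(\hat f)\le(1+Cd/m)\,\mathsf{opt}+8nB^2e^{-cm}.$$
*Condition (U) is automatic in case (b), and also when $k=\lfloor n/2\rfloor$.*

Each term in the bag size of Theorem 1 is needed.

**Theorem 3.** *Run Algorithm 1 with $n=(m+1)k$. Let $\gamma_0\le1/4$, with $\gamma_0n$ a positive integer.*

*(a) At every dataset with $\gamma k\le c$, the algorithm fails to be $(0.1,0.1)$-label-DP.*

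*(b) Suppose $d\ge C\log n$, $\gamma_0n\ge Cd\log n$ and $k\le cd/(\gamma_0\log n)$. Then the same failure occurs at some Boolean dataset with $\gamma\ge c\gamma_0$.*

*(c) Suppose $\varepsilon\le c$ and $\delta\le\varepsilon^2$. At some Boolean dataset with $\gamma\ge\gamma_0/64$, $(\varepsilon,\delta)$-label-DP requires $k\ge c\log(1/\delta)/(\gamma_0\varepsilon^2)$.*

**Theorem 4.** *Let the records be independent and uniform on $\{0,1\}^{d+1}$. Let $\varepsilon\le1/8$, $\delta=n^{-2}$ and $\varepsilon^2n\ge Cd\log^3n$. For suitable $k$ and $m$, Algorithm 2 is $(\varepsilon,\delta)$-label-DP at all but an $n^{-2}$ fraction of datasets, and*
$$\tfrac1n\mathbb E[\mathsf{val}(\hat f)-\mathsf{opt}]\le C\,\frac{d^2\log^5n}{\varepsilon^2n^2}.$$
*For every mechanism that has this privacy property and outputs an affine regressor, the left side is at least $cd^2/(\varepsilon^2n^2)$.*

The main technical result concerns arbitrary lattice vectors.

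**Theorem 5 (Shift theorem).** *Let $v_1,\dots,v_N,g\in\mathbb Z^D$. Let $Z=\sum_jb_jv_j$, where the $b_j\in\{0,1\}$ are independent fair bits, and let $H$ be the Shannon entropy of $Z$. Suppose that $K\ge C(H+1)\log(2N)$ and*
$$\sum_j\|\langle\theta,v_j\rangle\|^2\ge K\quad\text{whenever}\quad\|\langle\theta,g\rangle\|\ge\tfrac14 .$$
*Then $d_{\rm TV}(Z,Z+g)\le C/\sqrt K$.*

### 3.1 Discussion of Results

The disjoint-bag guarantee of [6] uses Gaussian weights, a minimum singular value, and bags of size at least of order $\log^2(1/\delta)/\varepsilon^2$. Theorem 1 needs neither the weights nor the singular value, and its coefficient of $\varepsilon^{-2}$ is optimal. Theorem 2(a) recovers, up to logarithms, the linear number of aggregates allowed by the dense Gaussian mechanism of [6].

In exchange, we need integer data, secret memberships, and the circular loss in place of the ordinary loss. Taking $t=1/(4B)$ shows that $\gamma\le\mathsf{opt}/(16B^2n)$. The two losses can differ greatly: for $y=x_1\oplus x_2$ with balanced features, $\mathsf{opt}=n/4$ but $\gamma=0$. By Theorem 3(a), the stronger condition is necessary.

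Ordinary label noise makes $\gamma$ large. Fix *any* features, and draw binary labels independently with $\Pr[y_i=1]=p_i$. Let $V=\frac1n\sum_ip_i(1-p_i)$ be the Bayes risk for squared loss. If $Vn\ge Cd\log(nM)$, then $\gamma\ge V/256$ with probability $1-e^{-cVn}$ (Appendix B). Privacy then holds for the realized labels, against an adversary who knows all but one of them.

We have not optimized constants, and we give no efficient algorithm for computing $\gamma$. The parameters $k$ and $m$ should be chosen from prior lower bounds such as the one above.

## 4 Overview of our Techniques

**Theorem 5.** We first treat sums whose coefficients are symmetric Poisson variables. The inequality of [22, 21] reduces the problem to the variance of $\langle\theta,g\rangle$ under a probability measure on the torus. Ginibre's inequality shows that the moment generating function of this variable grows at least as fast as a Gaussian one, up to arguments of order $K$. Since the variable is bounded, its variance is $O(1/K)$.

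These inequalities do not hold for $0/1$ coefficients, so we prove a comparison. If a random vector already hides a shift by $v$ at a constant privacy level, then adding $bv$ conceals $g$ at least as well as adding a small symmetric Poisson multiple of $v$, up to a small error. An entropy count, as in [15], shows that a random half of the summands hides nearly every $v_j$. We can then replace the other half one at a time.

**Theorems 1 and 2.** Pair each of the target's bag-mates with a record outside the bag. Reveal everything except which member of each pair was used. The bag total is then a random subset sum of pair differences, and Theorem 5 applies.

## 5 Preliminaries

Chernoff and Bernstein bounds remain valid for sampling without replacement [14]. We also use two published results.

**Composition** [11, Theorem 3.20]. Let $X_1,\dots,X_T$ be independent, let $Y_1,\dots,Y_T$ be independent, and suppose $X_j\approx_{\varepsilon_0,\delta_0}Y_j$ for each $j$. For $\delta'\in(0,1)$, the two tuples satisfy $\approx_{\varepsilon',T\delta_0+\delta'}$ with
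$$\varepsilon'=\varepsilon_0\sqrt{2T\log(1/\delta')}+T\varepsilon_0(e^{\varepsilon_0}-1).$$

**Lower tail of a sample covariance** [20, Theorem 3.1]. Let $X_1,\dots,X_m\in\mathbb R^p$ be i.i.d. with $\mathbb EX_1X_1^{\mathsf T}=I$ and $\mathbb E\langle w,X_1\rangle^4\le h^2|w|^4$ for all $w$, where $h>1$. With probability at least $1-\beta$,
$$\frac1m\sum_jX_jX_j^{\mathsf T}\succeq\Big(1-7h\sqrt{(p+2\log(2/\beta))/m}\Big)I.$$

Say that a random vector $W$ *hides $g$ at $(\varepsilon,\delta)$* if $W\approx_{\varepsilon,\delta}W+g$. Adding an independent vector preserves this property. If the property holds conditionally, except on conditioning values of probability $\delta'$, then it holds at $(\varepsilon,\delta+\delta')$.

Part (a) of the next lemma is the classical extraction of Bernoulli parts.

**Lemma 6.** *Let $W_1,\dots,W_R\in\mathbb Z^D$ be independent, with $d_{\rm TV}(W_r,W_r+g)\le\tau$ for all $r$. Let $W=\sum_rW_r$.*

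*(a) If $\tau\le1/2$, then $W$ hides $g$ at $(\log2,Ce^{-cR})$.*

*(b) If $0<\tau\le1/4$, then $W$ hides $g$ at $(12\tau,Ce^{-cR})$.*

*Proof.* Assume $g\ne0$, and let $p$ be the law of $W_r$.

(a) The function $q(z)=\min\{p(z),p(z+g)\}$ has mass at least $1/2$, and $\frac12(q(z)+q(z-g))\le p(z)$. So $W_r$ is a mixture that gives weight at least $1/2$ to a vector $W_r'+b_rg$, with $b_r$ an independent fair bit.

Except with probability $e^{-cR}$, the sum $W$ is therefore conditionally a constant plus $\mathrm{Bin}(R',\frac12)g$, with $R'\ge R/4$. Consecutive binomial probabilities are within a factor of 2, outside a set of probability $Ce^{-cR'}$.

(b) Given $W_r=z$, draw $u$ uniformly from $(0,p(z))$. Let $I_r$ be the maximal progression through $z$, with difference $g$, on which $p>u$. Given $(u,I_r)$, the vector $W_r$ is uniform on $I_r$. Counting these progressions by their last elements gives
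$$\mathbb E\frac1{|I_r|}=\sum_z(p(z)-p(z+g))_+\le\tau.$$
Hence, except with probability $e^{-cR}$, at least $R/4$ of them have length at least $1/(2\tau)$. Condition on such an outcome.

Now $W$ is a constant plus $Yg$, where $Y$ is a sum of independent uniform variables on integer intervals. The law $f$ of $Y$ is log-concave. Put $s=\lfloor1/(4\tau)\rfloor\ge1/(8\tau)$. By (a), $Y$ hides $s$ at $(\log2,\eta)$ with $\eta=Ce^{-cR}$.

Let $F=\{y:f(y+1)<4^{-1/s}f(y)\}$. Log-concavity gives $f(y+s)\le f(y)/4$ on $F$. Therefore
$$f(F)\le2f(F+s)+\eta\le f(F)/2+\eta,$$
so $f(F)\le2\eta$. The same holds in the opposite direction. Thus $Y$ hides $1$ at $((\log4)/s,2\eta)$. ∎

## 6 Proof of the Shift Theorem

We prove a more general form, which also handles changes to entire records.

Let $U\subsetneq\mathbb T^D$ be symmetric and measurable, and let $J\ge1$. Call $g$ *$J$-small on $U$* if there is an odd measurable $h:\mathbb T^D\to[-1,1]$ such that
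$$h(\theta+\theta')=h(\theta)+h(\theta')\quad\text{and}\quad \|\langle\theta,g\rangle\|\le J|h(\theta)|\qquad\text{for all }\theta,\theta'\in U.$$
If $\|\langle\theta,g\rangle\|<1/4$ on $U$, then $g$ is 1-small on $U$. Indeed, take $h$ to be the signed distance from $\langle\theta,g\rangle$ to the nearest integer, with value $0$ at half-integers. Theorem 5 is therefore a special case of the following.

**Theorem 7.** *Let $Z$ and $H$ be as in Theorem 5, and let $g$ be $J$-small on $U$. Suppose that $\sum_j\|\langle\theta,v_j\rangle\|^2\ge K$ for all $\theta\notin U$, where $K\ge C(H+1)\log(2N)$. Then $d_{\rm TV}(Z,Z+g)\le CJ/\sqrt K$.*

For a random vector $W$, let $p$ and $q$ be the laws of $W$ and $W+g$. Let $\sigma$ be an independent fair bit, and define
$$\Delta(W)=\sum_z\frac{(p(z)-q(z))^2}{p(z)+q(z)}=2-8\,\mathbb E\operatorname{Var}(\sigma\mid W+\sigma g).$$
Adding an independent vector to $W$ cannot increase $\Delta$. Also,
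$$2\,d_{\rm TV}(W,W+g)^2\le\Delta(W)\le4\Big(1-\sum_z\sqrt{p(z)q(z)}\Big). \tag{1}$$

Below, $\xi,\xi_1,\xi_2,\dots$ are independent, and each is a sum of $\mathrm{Poisson}(1/20)$ many fair signs.

### 6.1 Replacing a bit by a symmetric step

**Lemma 8.** *Suppose $W$ hides $v$ at $(\log2,\eta)$. Let $b$ be a fair bit, with $W,b,\xi$ independent. Then*
$$\Delta(W+bv)\le\Delta(W+\xi v)+2\eta.$$

*Proof.* Let $Y=W+\sigma g$, with law $\mu$. It also hides $v$ at $(\log 2,\eta)$. Let $\rho(z)=\mathbb E[\sigma\mid Y=z]$, with $\rho=0$ off the support. For an independent integer variable $\zeta$, the law of total variance gives
$$\Gamma(\zeta):=\tfrac18\big(\Delta(W)-\Delta(W+\zeta v)\big)=\mathbb E\operatorname{Var}\big(\rho(Y)\mid Y+\zeta v\big).$$
Put $f(z)=(\rho(z+v)-\rho(z))^2\in[0,1]$ and $\mathcal E=\sum_z\min\{\mu(z),\mu(z+v)\}f(z)$. Then
$$\Gamma(b)=\sum_z\frac{\mu(z)\mu(z+v)}{2(\mu(z)+\mu(z+v))}f(z)\ge\frac{\mathcal E}4 .$$

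Since $Y$ hides $v$, we have $\sum_z(\mu(z)-2\mu(z+v))_+\le\eta$. Hence $\mathbb Ef(Y)\le2\mathcal E+\eta$. Moreover, every $[0,1]$-valued function $F$ satisfies
$$\mathbb EF(Y\pm v)+\eta\le2(\mathbb EF(Y)+\eta).$$
Iterating gives $\mathbb Ef(Y+lv)\le2^{|l|}(2\mathcal E+2\eta)$ for all $l\in\mathbb Z$.

Use $\rho(Y+\xi v)$ as an estimate of $\rho(Y)$. Telescoping and Cauchy–Schwarz give
$$\Gamma(\xi)\le\mathbb E\big(\rho(Y+\xi v)-\rho(Y)\big)^2\le\mathbb E[\xi^22^{|\xi|}]\,(2\mathcal E+2\eta).$$
Since $|\xi|$ is at most a $\mathrm{Poisson}(1/20)$ variable, $\mathbb E[\xi^22^{|\xi|}]\le e^{1/20}(0.1+0.01)<1/8$. Thus $\Gamma(\xi)\le\Gamma(b)+\eta/4$. ∎

### 6.2 The symmetric walk

For $A\subseteq[N]$, let $W_A=\sum_{j\in A}\xi_jv_j$, with law $p$. Its characteristic function is
$$\varphi_A(\theta)=\exp\Big(-\frac1{20}\sum_{j\in A}\big(1-\cos2\pi\langle\theta,v_j\rangle\big)\Big).$$
By Fourier inversion, $\nu=\varphi_A(\theta)\,d\theta/p(0)$ is a symmetric probability measure on $\mathbb T^D$.

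**Lemma 9.** $\Delta(W_A)\le4\,\mathbb E_\nu[1-\cos2\pi\langle\theta,g\rangle]$.

*Proof.* Let $W,W'$ be independent copies of $W_A$. For each $j$, condition on their combined number of jumps along $v_j$. Each jump adds $(\pm v_j,\pm v_j)$ to $(W+W',W-W')$, with two independent fair signs. So $W+W'$ and $W-W'$ are conditionally i.i.d.

Their joint probability function $Q$ is therefore a positive semidefinite kernel. We have $Q(z+g,z-g)=p(z)p(g)$ and $Q(z,z)=p(z)p(0)$. Cauchy–Schwarz gives the inequality of [22, 21]:
$$p(z+g)\,p(z-g)\ge f^2p(z)^2,\qquad f:=\frac{p(g)}{p(0)}=\mathbb E_\nu\cos2\pi\langle\theta,g\rangle\in[0,1].$$
By the arithmetic–geometric mean inequality,
$$\sum_z\sqrt{p(z)p(z-g)}=\frac12\sum_z\sqrt{p(z)}\Big(\sqrt{p(z+g)}+\sqrt{p(z-g)}\Big)\ge\sqrt f\ge f.$$
Now apply (1). ∎

**Lemma 10.** *Let $h:\mathbb T^D\to[-1,1]$ be odd and measurable, with $h(\theta+\theta')=h(\theta)+h(\theta')$ for $\theta,\theta'\in U$. If $\nu(U^c)\le e^{-4S}$ with $S\ge2$, then $\mathbb E_\nu h^2\le52/S$.*

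*Proof.* Let $\theta,\theta'$ be independent with law $\nu$. The substitution $(\theta,\theta')=(\alpha+\beta,\alpha-\beta)$ preserves Haar measure, and
$$\varphi_A(\alpha+\beta)\varphi_A(\alpha-\beta)=e^{-|A|/10}\exp\Big(\frac1{10}\sum_{j\in A}\cos2\pi\langle\alpha,v_j\rangle\,\cos2\pi\langle\beta,v_j\rangle\Big).$$
Expanding the exponential shows that this kernel is positive semidefinite. This is Ginibre's argument [12]. So the bilinear form $(F,F')\mapsto\mathbb E[F(\theta+\theta')F'(\theta-\theta')]$ is symmetric and positive semidefinite. Cauchy–Schwarz with $F'=1$ gives, for bounded real $F$,
$$\big(\mathbb EF(\theta+\theta')\big)^2\le\mathbb E[F(\theta+\theta')F(\theta-\theta')]. \tag{2}$$

Let $G(s)=\mathbb E_\nu e^{sh}$. By symmetry, $G(s)\ge1+\frac12s^2\,\mathbb E_\nu h^2$.

Take $F=e^{sh}$ in (2), with $0<s\le S$. Outside an event of probability at most $2e^{-4S}$, we have $h(\theta\pm\theta')=h(\theta)\pm h(\theta')$. With $u=2e^{-2S}<0.04$, it follows that
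$$(G(s)^2-u)^2\le G(2s)+u.$$
Since $G\ge1$, this implies $G(s)^4\le2G(2s)$. Iterating from $G(S)\le e^S$ yields
$$\log G(2^{-j}S)\le4^{-j}S+1 .$$
Choose $j$ with $S\le4^j<4S$, and put $s=2^{-j}S$. Then $s^2>S/4$ and $G(s)\le e^2$. Hence $\mathbb E_\nu h^2\le8(e^2-1)/S<52/S$. ∎

### 6.3 Proof of Theorem 7

**Splitting the summands.** Let $R=\lceil C_1\log(2N)\rceil$ for a large constant $C_1$. Colour the indices independently, using colour $0$ with probability $1/2$ and each colour $r\in[R]$ with probability $1/(2R)$.

For a given colouring, let $Z_r$ be the part of $Z$ with colour $r$. Let $Z_r^j$ be the same sum with index $j$ omitted. Put
$$\tau_{jr}=d_{\rm TV}(Z_r^j,Z_r^j+v_j).$$
This quantity does not depend on the colour of $j$.

If $j$ has colour $r$, Pinsker's inequality gives $I(b_j;Z_r)\ge\tau_{jr}^2/2$. Since the bits are independent,
$$\sum_{j\text{ of colour }r}I(b_j;Z_r)\le H(Z_r)\le H.$$
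Averaging over colourings gives $\sum_j\mathbb E\tau_{jr}^2\le4RH$ for each $r\in[R]$.

Call $j$ *bad* if $\tau_{jr}>1/2$ for more than half of the $r\in[R]$. A bad index has $\sum_r\tau_{jr}^2\ge R/8$. So the expected number of bad indices is at most $32RH$.

Let $A_0$ be the set of indices with colour $0$. Put $w_j=1-\cos2\pi\langle\theta,v_j\rangle$, so that $8\|\langle\theta,v_j\rangle\|^2\le w_j\le2$. For $\theta\notin U$,
$$\mathbb E\varphi_{A_0}(\theta)=\prod_j\tfrac12(1+e^{-w_j/20})\le e^{-cK}.$$
By Markov's inequality, we can fix a colouring with at most $128RH$ bad indices and with $\int_{U^c}\varphi_{A_0}\le4e^{-cK}$. Let $A$ consist of the indices in $A_0$ that are not bad.

**Replacement.** For each $j\in A$, Lemma 6(a) shows that $Z_*=Z_1+\dots+Z_R$ hides $v_j$ at $(\log2,N^{-2})$, provided $C_1$ is large. The same holds for $Z_*$ plus any independent vector. Applying Lemma 8 once for each $j\in A$ gives
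$$\Delta(Z)\le\Delta\Big(Z_*+\sum_{j\in A}b_jv_j\Big)\le\Delta(Z_*+W_A)+\frac2N\le\Delta(W_A)+\frac2N .$$

**Bounding the symmetric walk.** Since $\cos^2\pi\langle\theta,v_j\rangle=1-w_j/2\le e^{-w_j/20}$, Parseval's identity and Jensen's inequality give
$$p(0)=\int\varphi_A\ge\int\prod_{j=1}^N\cos^2\pi\langle\theta,v_j\rangle\,d\theta=\sum_z\Pr[Z=z]^2\ge e^{-H}.$$
Removing one index multiplies the characteristic function by at most $e^{1/10}$. Therefore
$$\nu(U^c)\le4\exp(-cK+13RH+H)\le e^{-cK/2},$$
by the assumption on $K$. Lemmas 9 and 10 now give
$$\Delta(W_A)\le8\pi^2J^2\,\mathbb E_\nu h^2+8\nu(U^c)\le CJ^2/K.$$
Finally, $K\le N/4$ because $U^c$ is nonempty. Thus $\Delta(Z)\le CJ^2/K$, and (1) finishes the proof. ∎

## 7 Privacy Analysis of disjoint-FLAg

We use two choices of $(U,\kappa,J)$. In both, $\ell(\theta)\ge\kappa$ for all $\theta\notin U$.

- **Label changes.** Take $U=\{|t|<1/(4B)\}$, $\kappa=\gamma$ and $J=1$. Every $g=(0,y'-y)$ satisfies $\|\langle\theta,g\rangle\|<1/4$ on $U$, so it is 1-small.
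- **Record changes.** Take $U=\{|\theta|_*<1/4\}$, $\kappa=\lambda$ and $J=\sqrt{d+1}$. Every difference $g$ of two records is $J$-small. To see this, set $h(\theta)=\langle\theta,g\rangle/J$ when $|\theta|_*<1/2$, and $h=0$ otherwise. This region lies inside the open cube $(-\frac12,\frac12)^{d+1}$, and $|\langle\theta,g\rangle|\le J|\theta|_*$.

Let $n\ge2k$, and fix $I\subset[n]$ with $|I|\le2$. Order $[n]\setminus I$ uniformly at random, and split the first $2(k-1)$ entries into consecutive pairs. Let $T$ consist of the first member of each pair. Then $T$ is a uniform $(k-1)$-subset of $[n]\setminus I$. Let $\mathcal F$ record the entire ordering except for the order within these pairs.

**Proposition 11.** *Let $g$ be $J$-small on $U$, and suppose that $\kappa k\ge C(L+J^2)\log(1/\delta)$. Then*
$$\Big(\mathcal F,\sum_{i\in T}a_i\Big)\approx_{\varepsilon_0,\delta}\Big(\mathcal F,g+\sum_{i\in T}a_i\Big),\qquad\varepsilon_0=CJ\sqrt{\frac{\log(1/\delta)}{\kappa k}}.$$

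*Proof.* Given $\mathcal F$, the sum is a constant plus $\sum_jb_jv_j$. Here $v_j$ is the difference of the two records in pair $j$, taken in order of their indices, and the $b_j$ are independent fair bits.

Put $R=\lceil C_2\log(1/\delta)\rceil$ for a large constant $C_2$, and $N=\lfloor k/(8R)\rfloor$. Divide the first $RN$ pairs into $R$ consecutive groups of size $N$. By hypothesis, $\kappa N$ is at least a large constant times $L+J^2$. Call a group *good* if
$$\sum_{j\text{ in the group}}\|\langle\theta,v_j\rangle\|^2\ge\kappa N/64\qquad\text{for all }\theta\notin U.$$
This property is determined by $\mathcal F$. We show that at least half the groups are good, except with probability $\delta/2$.

Choose a net $\mathcal N\subseteq U^c$ of mesh $\kappa/(64(dM+B))$ in the sup norm. Since $d/\kappa\le n$, we may take $\log|\mathcal N|\le Cd\log(nMB)$. The function $\|\cdot\|^2$ is 1-Lipschitz. So a group is good if its sum is at least $\kappa N/32$ at every point of $\mathcal N$.

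Call $Q\subseteq[n]$ *rich* if
$$\sum_{i\in Q}\|\langle\theta,a_i\rangle-\alpha\|^2\ge\kappa n/8\qquad\text{for all }\theta\in\mathcal N,\ \alpha\in\mathbb R.$$
The indices left after the first $RN$ pairs form a uniform subset of $[n]\setminus I$ of size at least $n/2$. For fixed $\theta$ and $\alpha$, the displayed sum over this subset has mean at least $(\kappa n-1/2)/2$. By Chernoff's bound, it is at least $\kappa n/4$ except with probability $e^{-c\kappa n}$. Take a union bound over $\mathcal N$ and a grid of spacing $\kappa/8$ for $\alpha\in\mathbb T$. The leftover set is then rich except with probability $\delta/4$.

Now expose the pairs in order. Call pair $j$ *safe* if the indices unused just before it form a rich set. If the leftover set is rich, all $RN$ pairs are safe.

Fix $\theta\in\mathcal N$ and put $X_j=\|\langle\theta,v_j\rangle\|^2$. For a safe pair with first member $i$, taking $\alpha=\langle\theta,a_i\rangle$ shows that $\mathbb E[X_j\mid\text{past}]\ge\kappa/8$. Hence $\mathbb E[e^{-X_j}\mid\text{past}]\le e^{-\kappa/16}$. Given the earlier groups, the probability that all pairs of a group are safe and $\sum X_j<\kappa N/32$ is therefore at most $e^{-\kappa N/32}$.

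By a union bound over $\mathcal N$, a group is entirely safe but not good with conditional probability at most $1/4$. More than $R/2$ such groups occur with probability at most $e^{-cR}\le\delta/4$. This proves the claim.

Fix $\mathcal F$ with at least $R/2$ good groups. Each group's subset sum has entropy at most $Cd\log(nMB)$. Theorem 7 therefore applies to each good group with $K=\kappa N/64$. It bounds the total variation distance by $\tau=CJ/\sqrt{\kappa N}\le1/4$. By Lemma 6(b), the whole sum hides $g$ at $(12\tau,\delta/2)$. ∎

*Proof of privacy in Theorem 1.* Suppose record $i$ changes by $g$. Condition on which bag contains $i$. If none does, the two output laws agree.

Otherwise, generate the bags from the ordering above with $I=\{i\}$. The target bag is $T\cup\{i\}$. Fill the other bags from the positions after the first $2(k-1)$, which is possible because $(m+1)k\le n$. All other totals are then determined by $\mathcal F$, and Proposition 11 gives both assertions. ∎

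## 8 Privacy Analysis of independent-FLAg

Suppose label $i$ changes. Put $\delta_0=\delta/(6m)$ and $q=k/n\le1/2$. Let $P_1$ and $P_1'$ be the laws of a bag total under the two datasets, conditioned on the bag containing $i$. In both cases of Theorem 2, Proposition 11 gives
$$P_1\approx_{\varepsilon_0,\delta_0}P_1',\qquad\varepsilon_0=C\sqrt{\Lambda/(\gamma k)}\le1 .$$

**Case (a).** Except with probability $\delta/3$, at most $2qm+C\log(1/\delta)$ bags contain $i$. Condition on which bags these are, and apply composition with $\delta'=\delta/3$. This gives $(\varepsilon,\delta)$-label-DP provided that $\varepsilon_0^2(qm+\Lambda)\Lambda\le c\varepsilon^2$, which follows from (a).

**Case (b).** Here the output also conceals whether a bag contains $i$. Let $P_0$ be the law of a bag total conditioned on not containing $i$.

Choose $j\ne i$ uniformly, and then a uniform $(k-1)$-subset $T$ of $[n]\setminus\{i,j\}$. The vectors $a_j+\sum_{l\in T}a_l$ and $a_i+\sum_{l\in T}a_l$ have laws $P_0$ and $P_1$, respectively. Apply Proposition 11 for record changes, with $I=\{i,j\}$, and average over $j$. This gives $P_1\approx_{\log2,\delta_0}P_0$.

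The unconditional laws are $P=(1-q)P_0+qP_1$ and $P'=(1-q)P_0+qP_1'$. Both dominate $P_0/2$. So for every event $E$,
$$|P(E)-P'(E)|\le q\big(2\varepsilon_0P_1(E)+\delta_0\big)\le8q\varepsilon_0\min\{P(E),P'(E)\}+3\delta_0 .$$
Thus $P\approx_{8q\varepsilon_0,3\delta_0}P'$. Composition over $m$ bags gives $(\varepsilon,\delta)$-label-DP provided that $q^2\varepsilon_0^2m\Lambda\le c\varepsilon^2$, which follows from (b). ∎

## 9 Conclusions

Exact sums over secret random bags protect labels when the bags are large enough and the labels are far from linear modulo one. Neither weights nor added noise are required. The worst-case bag size is $\tilde\Theta((d+\varepsilon^{-2})/\gamma)$. It remains open to close the logarithmic gap in the dimension term, and to certify $\gamma$ efficiently for a given dataset.

## Appendix A: Utility Analysis

**Moments of a bag.** Let $S$ be a uniform $k$-subset, and write $\alpha(S)=\sum_{i\in S}\alpha_i$. Let $p_r\le(k/n)^r$ be the probability that $r$ given indices all lie in $S$. If $\sum\alpha_i=\sum\beta_i=0$, grouping terms by coincident indices gives
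$$\begin{aligned}\mathbb E[\alpha(S)^2\beta(S)^2]={}&(p_1-7p_2+12p_3-6p_4)\sum_i\alpha_i^2\beta_i^2\\&+(p_2-2p_3+p_4)\big(|\alpha|^2|\beta|^2+2\langle\alpha,\beta\rangle^2\big).\end{aligned}$$
If also $|\alpha|^2=n$ and $\max_i\alpha_i^2\le2k$, this is at most $Ck^2|\beta|^2/n$.

Let $e_i$ be the residuals of an optimal affine regressor $f_*$, and let $k'=k(n-k)/(n-1)\in[k/2,k]$. Set
$$X_j=\Big(1,\ \frac1{\sqrt{k'}}\sum_{i\in S_j}u_i\Big),\qquad E_j=\frac1{\sqrt{k'}}\sum_{i\in S_j}e_i .$$
Then $\mathbb EX_jX_j^{\mathsf T}=I$ and $\mathbb E[E_jX_j]=0$. Under (U), the moment bound gives
$$\mathbb E\langle w,X_j\rangle^4\le C|w|^4,\qquad\mathbb E|E_jX_j|^2\le Cd\,\mathsf{opt}/n .$$

Let $\hat\Sigma=\frac1m\sum_jX_jX_j^{\mathsf T}$ and $z=\frac1m\sum_jE_jX_j$. Suppose that $\hat\Sigma\succeq I/2$, and write $\hat\Sigma^{-1}z=(w_0,w)$. At $x_i$, the least-squares fit differs from $f_*$ by $w_0\sqrt{k'}/k+\langle w,u_i\rangle$. Rescaling projects the fitted values onto a ball that contains those of $f_*$, so it cannot increase the error. Hence
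$$\mathsf{val}(\hat f)-\mathsf{opt}\le n(w_0^2+|w|^2)\le4n|z|^2. \tag{3}$$

**Independent bags.** We have $\mathbb E|z|^2\le Cd\,\mathsf{opt}/(nm)$. For $m\ge Cd$, the lower-tail bound gives $\hat\Sigma\succeq I/2$ except with probability $2e^{-cm}$. The excess loss is always at most $4nB^2$. Together with (3), this proves the bound in Theorem 2.

**Disjoint bags.** Moving from a $k$-set to a uniform disjoint $k$-set is the random walk on the Kneser graph. Its eigenvalues are $(-1)^l\prod_{s<l}\frac{k-s}{n-k-s}$ for $0\le l\le k$. Those with $l\ge1$ are at most $(k/(n-k))^2\le m^{-2}$. Thus every function $F$ satisfies
$$\operatorname{Var}\sum_jF(S_j)\le2m\operatorname{Var}F(S_1).$$
It follows that $\mathbb E|z|^2\le Cd\,\mathsf{opt}/(nm)$, and that $\hat\Sigma-I$ has expected squared Frobenius norm at most $Cd^2/m$. Markov's inequality and (3) prove the bound in Theorem 1.

**Condition (U).** The leverage $(1+|u_i|^2)/n$ is at most 1, so (U) holds for $k=\lfloor n/2\rfloor$. Taking $\theta=(r,0)$ with $|r|=1/(4M)$ gives $\Sigma\succeq16M^2\lambda I$. Hence $|u_i|^2\le d/(16\lambda)$, and (U) holds in case (b). ∎

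## Appendix B: Circular Loss of Random Datasets

**Lemma 12.** *Let the records be independent, and let $\Theta\subseteq\mathbb T^{d+1}$. Suppose that $\frac1n\sum_i\mathbb E\|\langle\theta,a_i\rangle-\alpha\|^2\ge\kappa$ for all $\theta\in\Theta$ and all $\alpha$. If $\kappa n\ge Cd\log(nMB)$, then $\ell\ge\kappa/4$ on $\Theta$ with probability at least $1-e^{-c\kappa n}$.*

*Proof.* For fixed $(\theta,\alpha)$, the empirical average is at least $\kappa/2$ except with probability $e^{-c\kappa n}$. Take a union bound over a net of $\Theta\times\mathbb T$ with mesh $\kappa/(4(dM+B+1))$. Such a net needs at most $\exp(Cd\log(nMB))$ points. ∎

**Noisy binary labels.** If $|t|\ge1/4$, one of the two values of $y_i$ puts $\langle\theta,a_i\rangle$ at circular distance at least $1/8$ from $\alpha$. So we may take $\kappa=V/64$, which gives $\gamma\ge V/256$.

**Uniform Boolean records.** If $|\theta|_*\ge1/4$, then
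$$|\mathbb Ee^{2\pi\mathrm i\langle\theta,a_i\rangle}|=\prod_l\cos\pi\theta_l\le e^{-\pi^2/32}.$$
Since $1-\cos2\pi z\le2\pi^2\|z\|^2$, we may take $\kappa$ to be a positive constant. Thus $\gamma\ge\lambda\ge c$ with probability $1-e^{-cn}$, provided that $n\ge Cd\log n$.

## Appendix C: Limits on the Bag Size

We prove Theorem 3. Let $S_0$ be the set of $k$ unused records. The released sums add up to $\sum_ia_i-\sum_{i\in S_0}a_i$, and all three attacks use only this total. Changing record $i$ by $g$ adds $g\mathbf 1[i\notin S_0]$ to it, and $\Pr[i\notin S_0]\ge1/2$. A total variation distance of $1/3$ between the outputs rules out $(0.1,0.1)$-label-DP.

**(a)** Let $\theta=(r,t)$ and $\alpha$ attain $\gamma$. Some integer $s\in[1,B]$ has $\|st\|\ge1/4$. Hence, for any $i$, one of $y'\in\{0,s\}$ satisfies $\|(y'-y_i)t\|\ge1/8$. Change $y_i$ to this $y'$.

Represent the residuals $\langle\theta,a_l\rangle-\alpha$ of $\mathcal D$ in $[-\frac12,\frac12]$. Their sum over $S_0$ has variance at most $k\gamma$. By Chebyshev's inequality, under $\mathcal D$ the inner product of $\theta$ with the total lies in a fixed open arc of length $1/8$ with probability at least $1-256k\gamma$. Under $\mathcal D'$, it lies outside this arc with probability at least $1/2-256k\gamma$. The distance is therefore at least $1/2-512k\gamma\ge1/3$.

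**(b)** Draw $\gamma_0n$ *special* records uniformly from $\{0,1\}^{d+1}$, and set all other records to zero. By Lemma 12, $\gamma\ge c\gamma_0$ with probability at least $3/4$.

Let $s=\lfloor d/(10\log n)\rfloor$. Two distinct sets of special records have the same feature sum with probability at most $2^{-d}$. So all such sets of size at most $s$ have distinct feature sums, except with probability $(n+1)^{2s}2^{-d}\le1/4$. Fix a dataset with both properties.

Since $\gamma_0k\le s/20$, the set $S_0$ contains at most $s$ special records with probability at least $0.95$. In that event, the feature total identifies them, and so determines the label total under $\mathcal D$. After flipping label $i$, this prediction is wrong whenever $i\notin S_0$. The distance is therefore at least $0.4$.

**(c)** Let all features be zero and let exactly $\gamma_0n$ labels be one. Then $\gamma\ge\gamma_0/64$. Let $X$ count the ones in $S_0$, and put $F(x)=\Pr[X\ge x]$ and $\mu=\gamma_0k$.

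Change a zero label $i$ to one. We have $\Pr[i\notin S_0\mid X]\ge1/3$. The event that the label total is at most $\gamma_0n-x$ has probability $F(x)$ before the change, and at most $F(x)-\Pr[X=x]/3$ after it. Privacy forces $\Pr[X=x]\le3\varepsilon F(x)+3\delta$. Equivalently,
$$F(x+1)+\delta/\varepsilon\ge(1-3\varepsilon)\big(F(x)+\delta/\varepsilon\big).$$

Start at an integer median $x_0$, which satisfies $x_0\ge\mu-\sqrt\mu$. After $j=\lfloor\log(1/\delta)/(24\varepsilon)\rfloor$ steps,
$$F(x_0+j)\ge\tfrac12\delta^{1/4}-\delta^{1/2}\ge\delta .$$
If $\mu\ge j^2/4$, we are done. Otherwise, Bernstein's inequality gives $\delta\le\exp(-c\min\{j^2/\mu,j\})$. For small $\varepsilon$ we have $cj>\log(1/\delta)$. Hence $\mu\ge cj^2/\log(1/\delta)\ge c\log(1/\delta)/\varepsilon^2$. ∎

## Appendix D: Optimality among Label-DP Mechanisms

We prove Theorem 4.

**Upper bound.** By Appendix B, $\gamma\ge\lambda\ge c$ except with probability $e^{-cn}\le n^{-2}$. Take $k=\lceil Cd\log^3n\rceil$ and $m=\lfloor c\varepsilon^2n^2/(k\log^2n)\rfloor$. The hypothesis ensures that $2k\le n$ and $m\ge Cd$, and we have $\Lambda\le4\log n$. Theorem 2(b) now gives privacy and the stated error. The exceptional datasets contribute at most $4n^{-2}$ to the error.

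**Lower bound.** We use the fingerprinting method [10, 24], changing only labels. Let $s_i=2y_i-1$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the value vectors of affine functions of the features. Its expected rank $\bar d$ satisfies $\max\{1,d/2\}\le\bar d\le d+1$, because $\lambda>0$ implies full rank.

For an output $f$, put $z_i=2f(x_i)-1$. Then $4(\mathsf{val}(f)-\mathsf{opt})=|z-\Pi s|^2$. Projecting onto a ball, we may assume that $|z|\le\sqrt n$. Let $\alpha^2=\mathbb E|z-\Pi s|^2$. Since $z$ lies in the range of $\Pi$,
$$\mathbb E\langle s,z\rangle=\bar d+\mathbb E\langle\Pi s,z-\Pi s\rangle\ge\bar d-\alpha\sqrt{\bar d}.$$

The quantity $o_i=(\Pi s)_i-\Pi_{ii}s_i$ does not depend on $s_i$, and $|z_i-o_i|\le2\sqrt n$. Condition on all the data except $s_i$, and apply privacy to the positive and negative parts of $z_i-o_i$. Including the exceptional datasets, this gives
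$$\mathbb E[s_iz_i]=\mathbb E[s_i(z_i-o_i)]\le2\varepsilon\,\mathbb E|z_i-o_i|+4n^{-3/2}.$$
Summing over $i$ yields
$$\bar d-\alpha\sqrt{\bar d}\le2\varepsilon(\alpha\sqrt n+\bar d)+4/\sqrt n .$$
Since $\varepsilon\le1/8$, $\bar d\le\varepsilon^2n$ and $n$ is large, we obtain $\bar d/2\le3\varepsilon\alpha\sqrt n$. The expected excess mean squared error is therefore at least $\alpha^2/(4n)\ge cd^2/(\varepsilon^2n^2)$. ∎
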